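# The Price of High Confidence in Strongly Convex Stochastic Composite Optimization: Lower Bounds and a Filtered AC-SA Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many stochastic oracle calls are needed to solve a $\mu$-strongly convex stochastic composite problem, in the Euclidean norm, to accuracy $\epsilon$ with probability $1-\Lambda$. For light-tailed noise, Ghadimi and Lan obtained a bound in which $\Lambda$ does not interact with the nonsmoothness constant $M$. We prove that this is impossible when only the variance is bounded. If the noise covariance has trace at most $\sigma^2$ and spectral norm at most $s^2$, then in high dimension every algorithm needs at least a constant times

$$\frac{M^2+\sigma^2}{\mu\epsilon}+\left(\frac{s^2}{\mu\epsilon}+\frac{M}{\sqrt{\mu\epsilon}\,\ln(2+M/s)}\right)\ln\frac1\Lambda$$

calls, provided $\Lambda\le1/4$ and the initial gap may be as large as $128\epsilon$. We also give an accelerated stochastic approximation (AC-SA) algorithm that attains this bound, up to an additive term that depends on the condition number and on $\Lambda$ but only polylogarithmically on $1/\epsilon$. This determines the complexity up to absolute constants for all small $\epsilon$, uniformly in $\Lambda$. Finally, for noise tails of order $\exp(-t^\alpha)$, we show that the coefficient of $\ln(1/\Lambda)$ can be made independent of $M$ exactly when $\alpha\ge1$.

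**Keywords:** stochastic approximation, strong convexity, lower complexity bound, large deviation, heavy tails

## 1 Introduction

We consider the stochastic composite optimization (SCO) problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\}.\tag{1.1}$$

Here $X\subseteq\mathbb R^d$ is closed and convex, $\mathcal X:X\to\mathbb R$ is a known closed convex function, and $f$ is strongly convex with modulus $\mu$ unless stated otherwise. Given $x\in X$, a stochastic oracle ($\mathcal{SO}$) draws an independent copy of a random variable $\xi$. It returns $F(x,\xi)$ and $G(x,\xi)$, whose means are $f(x)$ and $g(x)\in\partial f(x)$. We assume that

$$\|g(x)-g(y)\|\le L\|x-y\|+M,\qquad\forall x,y\in X,\tag{1.2}$$

which covers the sum of a smooth function and a Lipschitz one. Integration along a segment gives

$$f(y)\le f(x)+\langle g(x),y-x\rangle+\tfrac L2\|y-x\|^2+M\|y-x\|.\tag{1.3}$$

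Ghadimi and Lan [8] define their class through (1.3), so our lower bounds apply to it. Our upper bound for bounded variance uses (1.2).

We use two kinds of assumptions on the noise $\delta:=G(x,\xi)-g(x)$, each imposed at every $x\in X$.

**A1:** $\mathbb E\|\delta\|^2\le\sigma^2$, and $\mathbb E\langle\delta,w\rangle^2\le s^2\|w\|^2$ for all $w$, where $0<s\le\sigma$.

**A2($\alpha$):** $\mathbb E\exp\{(\|\delta\|/\sigma)^\alpha\}\le\exp\{1\}$.

With $s=\sigma$, A1 is the variance assumption of [8]. Its light-tail assumption is A2(2).

An *$\epsilon$-solution* is a point $\bar x\in X$ with $\Psi(\bar x)-\Psi^*\le\epsilon$. An *$(\epsilon,\Lambda)$-solution* is a random point that is an $\epsilon$-solution with probability at least $1-\Lambda$. Algorithms may be randomized, and they know all the parameters. They are also given $x_0\in X$ and $\mathcal V_0$ with $\Psi(x_0)-\Psi^*\le\mathcal V_0$. Their cost is the maximal number of calls to the $\mathcal{SO}$.

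Under A2(2), the shrinking multi-stage AC-SA algorithm finds an $(\epsilon,\Lambda)$-solution in

$$\mathcal O\left(\sqrt{\frac L\mu}\log\frac{\mathcal V_0}\epsilon+\frac{M^2+\sigma^2}{\mu\epsilon}+\frac{\sigma^2}{\mu\epsilon}\ln^2\frac{\log(\mathcal V_0/\epsilon)}\Lambda\right)\tag{1.4}$$

calls [8, Proposition 9]. In this bound the confidence level multiplies only the noise. One might hope to keep this feature under A1, because in mean estimation a finite variance already permits Gaussian confidence bounds [6, 14].

The known results under A1 fall short of this. Confidence boosting [5] and the truncated gradient methods of [9, 10, 16] multiply the deterministic part of the complexity by $\ln(1/\Lambda)$. Das et al. [4] and Liu [13] refined the analysis of clipping by distinguishing $s$ from $\sigma$. For $M$-Lipschitz $f$, the best bound we know is Liu's. Apart from a term involving the initial point, it amounts to

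$$\mathcal O\left(\frac{M^2+\sigma^2}{\mu\epsilon}+\left(\frac{s\sigma}{\mu\epsilon}+\frac\sigma s\cdot\frac M{\sqrt{\mu\epsilon}}\right)\ln\frac1\Lambda\right)\tag{1.5}$$

calls. Liu leaves open whether the last term can be removed. The high-probability lower bounds we know of [3, 13] are driven by the noise and do not settle this. The decay rate of the failure probability has also been used as a design criterion for subgradient methods by van Parys [19].

To state our results, let

$$\mathcal C:=\frac{s^2}{\mu\epsilon}+\frac M{\sqrt{\mu\epsilon}\,\ln(2+M/s)},\qquad \mathcal T:=\frac{M^2+\sigma^2}{\mu\epsilon}+\mathcal C\ln\frac1\Lambda,\tag{1.6}$$

and suppose that $L\ge\mu$, $\mathcal V_0\ge128\epsilon$ and $\Lambda\le1/4$. Our contribution has three parts.

Firstly, we show that under A1 every algorithm needs $\Omega(\mathcal C\ln(1/\Lambda))$ calls when $d\ge M/\sqrt{\mu\epsilon}$, and $\Omega(\mathcal T)$ calls when $d$ is large enough. The new term is the product of $M$ and $\ln(1/\Lambda)$. It governs the best possible decay rate of the failure probability when $s^2$ is sufficiently small compared with $M\sqrt{\mu\epsilon}$. In particular, no algorithm achieves (1.4) under A1.

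Secondly, we give an algorithm that under A1 uses

$$\mathcal O\left(\sqrt\kappa\,K\ln\frac{\kappa K}\Lambda+\mathcal T\right)\text{ calls},\qquad\kappa:=\frac L\mu,\quad K:=\left\lceil\log\frac{\mathcal V_0}\epsilon\right\rceil.\tag{1.7}$$

Thus the complexity in high dimension is $\Theta(\mathcal T)$ whenever $\sqrt\kappa K\ln(\kappa K)\le\mathcal C$. Compared with (1.5), the product $s\sigma$ becomes $s^2$ and the factor $\sigma/s$ disappears. For finite variance and unrestricted algorithms, this answers Liu's question: the last term of (1.5) can be reduced to the one in (1.6), and no further.

Finally, we show that under A2($\alpha$) the coefficient of $\ln(1/\Lambda)$ can be bounded independently of $M$ and $d$ if and only if $\alpha\ge1$.

Section 2 proves the lower bounds, Section 3 presents the algorithm, and Section 4 treats A2($\alpha$).

**Notation**

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|v\|_Q^2:=\langle v,Qv\rangle$.
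- $x^{(i)}$ is the $i$-th coordinate of $x$, and $\mathbf e_i$ is the $i$-th unit vector. We set $x^{(0)}:=0$ and $\mathbf e_0:=0$.
- $\log$ has base 2. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

## 2 Lower complexity bounds for strongly convex SCO

In this section we first construct the instances responsible for the new term, and then combine them with three classical families. Throughout, $X=\mathbb R^d$, $\mathcal X=0$, $x_0=0$ and $\rho:=\sqrt{\mu\epsilon}$.

### 2.1 A family of instances with a removable piece

The idea is to use a function whose minimizer is held in place by $m$ linear pieces. Every piece is needed, and each call examines at most one. An algorithm must therefore confirm each piece separately, at the full confidence level.

Fix an integer $1\le m\le d$ and a number $0<p\le1/(2m)$. Let $\gamma:=16\rho$, $I_0:=\{0,\dots,m\}$, and $I_j:=I_0\setminus\{j\}$ for $1\le j\le m$. For $0\le j\le m$, define

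$$h_j(x):=m\gamma\max_{i\in I_j}x^{(i)}-\gamma\sum_{i=1}^mx^{(i)}+\frac\mu2\|x\|^2.\tag{2.1}$$

Let $i_j(x)$ be the smallest index attaining the maximum, and select the subgradient

$$h_j'(x):=m\gamma\,\mathbf e_{i_j(x)}-\gamma\sum_{i=1}^m\mathbf e_i+\mu x.$$

In *instance $j$*, the oracle returns $(h_0(x),h_0'(x))$ with probability $p$ and $(h_j(x),h_j'(x))$ otherwise. The objective is $f_j:=ph_0+(1-p)h_j$. Instance 0 has no noise.

**Lemma 1** *Suppose that $L\ge\mu$ and $M\ge32m\rho$.*

*a) Every $f_j$ is $\mu$-strongly convex, satisfies (1.2), and has $f_j(0)-\min f_j\le128\epsilon$. The noise has norm at most $M$ in the outcome of probability $p$, and at most $pM$ in the other. Its second moment is at most $pM^2$.*

*b) For $j\ge1$, no point is an $\epsilon$-solution of both $f_0$ and $f_j$.*

*Proof.* Strong convexity is clear. Any two of the vectors $m\gamma\,\mathbf e_i$ are within distance $\sqrt2m\gamma\le M$. This gives (1.2) and $\|h_0'(x)-h_j'(x)\|\le M$, from which the claims on the noise follow.

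The maximum in (2.1) is nonnegative and dominates $x^{(i)}$ for each $i\in I_j$. Hence

$$f_0(x)\ge\frac\mu2\|x\|^2,\qquad f_j(x)\ge h_j(x)\ge\frac\mu2\|x\|^2-\gamma\|x\|\ge-128\epsilon.\tag{2.2}$$

Since $f_j(0)=0$, part a) follows.

By (2.2), an $\epsilon$-solution $x$ of $f_0$ has $\|x\|\le\sqrt{2\epsilon/\mu}$, and so $f_j(x)\ge-16\sqrt2\,\epsilon>-23\epsilon$. On the other hand, for $j\ge1$ and $t\ge0$,

$$f_j(t\mathbf e_j)=(pm-1)\gamma t+\frac\mu2t^2\le-\frac\gamma2t+\frac\mu2t^2.$$

Thus $\min f_j\le-\gamma^2/(8\mu)=-32\epsilon$, which proves b). ∎

The next lemma averages over the alternatives, much as lower bounds for best-arm identification do [15].

**Lemma 2** *If an algorithm with at most $N$ calls finds an $(\epsilon,\Lambda)$-solution of each of the instances $0,\dots,m$, then*

$$\Lambda\ge(1-\Lambda)\,p^{N/m}.\tag{2.3}$$

*Proof.* Let $U$ be the internal randomness of the algorithm. Its run on instance 0 is a function of $U$. Let $S$ be the event that this run returns an $\epsilon$-solution of $f_0$, so that $\mathrm{Prob}(S)\ge1-\Lambda$. Let $N_j$ count the queries $x$ of this run with $i_0(x)=j$. Then $\sum_{j=1}^mN_j\le N$.

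Now run the algorithm with the same $U$ on instance $j\ge1$. If $i_0(x)\ne j$, then $h_j$ and $h_0$ have the same value and the same selected subgradient at $x$. Given $U$, with probability $p^{N_j}$ the oracle chooses $h_0$ at all the $N_j$ times just counted. In that case the two runs coincide, by induction on the calls. If $S$ also holds, the algorithm fails on instance $j$ by Lemma 1.b).

Hence $\Lambda\ge\mathbb E[1_S\,p^{N_j}]$ for each $j\ge1$. Averaging over $j$ and using the arithmetic-geometric mean inequality, we obtain

$$\Lambda\ge\mathbb E\Big[1_S\,\frac1m\sum_{j=1}^mp^{N_j}\Big]\ge(1-\Lambda)\,p^{N/m}.\qquad∎$$

### 2.2 The lower bound under Assumption A1

The remaining terms of $\mathcal T$ come from standard arguments (see [2, 6, 17]). We include them because we need them for randomized algorithms and with the constraint on $s$.

**Lemma 3** *Let $L\ge\mu$, $\mathcal V_0\ge128\epsilon$ and $\Lambda\le1/4$. Suppose that an algorithm with at most $N$ calls finds an $(\epsilon,\Lambda)$-solution of every instance satisfying (1.2) and A1. Then:*

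*a) $N\ge\ln(1/(2\Lambda))/\ln(1+4\rho^2/s^2)$;*

*b) $N=\Omega(\sigma^2/\rho^2)$ if $d\ge\sigma^2/s^2$;*

*c) $N=\Omega(M^2/\rho^2)$ if $d\ge M^2/\rho^2$.*

*Proof.* a) Take $F(x,\xi)=\frac\mu2\|x\|^2\mp\xi x^{(1)}$ and $G=\nabla_xF$. Here $\xi=0$ with probability $q:=s^2/(s^2+4\rho^2)$, and $\xi=2\rho/(1-q)$ otherwise, so $\xi$ has mean $2\rho$ and variance $s^2$. The two sets of $\epsilon$-solutions are disjoint balls, of radius $\sqrt2\rho/\mu$ about $\pm2\rho\,\mathbf e_1/\mu$. When all draws vanish, the two runs coincide. Hence $2\Lambda\ge q^N$.

b) Let $\omega$ be uniform on $\{\pm1\}^d$. Take $F(x,\xi)=\frac\mu2\|x\|^2-\langle\xi,x\rangle$ and $G=\nabla_xF$, where $\xi$ is Gaussian with mean $4\rho\,\omega/\sqrt d$ and covariance $\sigma^2I/d$. If the signs of the output differ from $\omega$ in a fraction $\varphi$ of the coordinates, its optimality gap is at least $8\epsilon\varphi$. Thus $\mathbb E\varphi\le1/8+\Lambda\le3/8$. But the best test of one sign from $N$ samples errs with probability at least $\frac12-\frac{4\rho\sqrt N}{\sigma\sqrt{2\pi}}$, and the claim follows.

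c) Since $N\ge1$ by a), we may assume that $r:=\lfloor M^2/(16\rho^2)\rfloor\ge1$. For uniform $\omega\in\{\pm1\}^r$, take the noiseless instance

$$f(x)=\frac M2\max_{1\le i\le r}\omega_ix^{(i)}+\frac\mu2\|x\|^2.$$

Its minimum is $-M^2/(8\mu r)\in[-4\epsilon,-2\epsilon]$. An $\epsilon$-solution therefore has $f(x)<0$ and determines $\omega$.

To answer a query, the oracle scans the $r$ coordinates in order of decreasing $|x^{(i)}|$. It stops at the first $i$ with $\omega_ix^{(i)}\ge0$, if there is one, and this index attains the maximum. A sign not inspected before stops the scan with probability at least $1/2$. So at most $2N$ signs are inspected in expectation. Unless all are inspected, the algorithm succeeds with conditional probability at most $1/2$. Therefore $3/4\le1/2+N/r$. ∎

We can now prove the main lower bound.

**Theorem 4** *Let $L\ge\mu>0$, $M\ge0$, $0<s\le\sigma$, $\mathcal V_0\ge128\epsilon$ and $0<\Lambda\le1/4$. Suppose that an algorithm with at most $N$ calls finds an $(\epsilon,\Lambda)$-solution of every instance on $\mathbb R^d$ satisfying (1.2) and A1. If $d\ge M/\sqrt{\mu\epsilon}$, then*

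$$N=\Omega\big(\mathcal C\ln(1/\Lambda)\big).\tag{2.4}$$

*If also $d\ge\max\{M^2/(\mu\epsilon),\sigma^2/s^2\}$, then $N=\Omega(\mathcal T)$.*

*Proof.* Note that $\ln(1/(2\Lambda))\ge\frac12\ln(1/\Lambda)$. Lemma 3.a) gives the first term of $\mathcal C$. For the second term we distinguish three cases.

If $s^2\ge M\rho$, the second term is at most $1/\ln2$ times the first.

If $M\le32\rho$, then, because $t/\ln(2+t)$ is increasing,

$$\frac M{\rho\ln(2+M/s)}\le\frac{32}{\ln(2+32\rho/s)}\le\frac{64}{\ln(1+4\rho^2/s^2)},$$

and Lemma 3.a) again suffices.

Otherwise, set $m:=\lfloor M/(32\rho)\rfloor\ge M/(64\rho)$ and $p:=s^2/M^2$. Then $p<\rho/M\le1/(2m)$. By Lemma 1, the instances $0,\dots,m$ satisfy (1.2) and A1. Lemma 2 yields

$$N\ge\frac{m\ln(1/(2\Lambda))}{\ln(1/p)}\ge\frac{M\ln(1/\Lambda)}{256\,\rho\ln(2+M/s)}.$$

This proves (2.4). The last claim follows from Lemma 3.b) and c). ∎

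We add two remarks. First, take $L=\mu=\epsilon=1$, $\mathcal V_0=128$, $s=\sigma=1/M$ and $\ln(1/\Lambda)=M^2$, with $M$ large. Then (1.4) is $\mathcal O(M^2)$, while (2.4) is $\Omega(M^3/\ln M)$. So the light-tail assumption in [8, Proposition 9] cannot be replaced by A1, whatever the algorithm.

Second, the instances of Subsection 2.1 have bounded noise and at most two sample functions each, both strongly convex. The proof of Lemma 2 also applies when the algorithm may evaluate one sample function at several points, with each evaluation counted as a call.

## 3 A filtered AC-SA algorithm

In this section we show that Theorem 4 is attained up to the first term of (1.7). We begin with convex problems on a bounded set, and then apply the domain shrinking procedure of [8].

### 3.1 The algorithm for convex problems on a bounded set

In this subsection $f$ need only be convex. Until Proposition 8, we assume that $X$ has diameter at most 1. Let $x^*$ be a minimizer.

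The algorithm is Lan's AC-SA method [12] with a rule for discarding oracle answers. Clipping by norm cannot tell a long harmless error from a long error directed toward $x^*$. We instead keep the accepted residuals small in every direction on aggregate. Spectral filtering of this kind is known in robust mean estimation [7]. We carry it out online with a barrier potential, an idea that goes back to [1, 18]. Comparing answers with a robust reference gradient comes from [16].

The reference gradients are computed by the following result.

**Mean estimation** (Lugosi and Mendelson [14]; see [11] for a polynomial-time version). *Let $r>0$ and $\lambda\ge1$. Consider a random vector whose covariance has trace at most $\sigma^2$ and norm at most $s^2$. From $\mathcal O(\lambda+(\sigma^2+s^2\lambda)/r^2)$ independent copies, its mean can be estimated within distance $r$ with probability at least $1-\exp\{-\lambda\}$.*

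Given $\lambda\ge1$, set

$$\begin{gathered}T:=1+\lfloor\sqrt L\rfloor,\qquad A:=2M+12T,\qquad\ell:=\ln(2+M/s),\\ \tau:=70\,(T+s^2+M/\ell),\qquad n:=\lceil\max\{M^2,\sigma^2,\lambda\tau\}\rceil,\end{gathered}\tag{3.1}$$

and let $\alpha_j:=2/(j+1)$ and $c_j:=j/n$. For a matrix $\Sigma\succeq0$, define

$$\Phi(\Sigma):=\min\left\{\frac u{\tau^2}-\ln\det\Big(I-\frac\Sigma u\Big):\ u\ge n\tau,\ u>\|\Sigma\|\right\}.\tag{3.2}$$

The objective tends to infinity at every open end of the feasible interval, so the minimum is attained.

**The filtered AC-SA algorithm**

0) Given $x_0\in X$, set $x_0^{ag}=x_0$, $j=1$ and $\Sigma=0$. Perform steps 1–3 for the *trials* $t=1,\dots,n$.

1) Set $x_j^{md}=(1-\alpha_j)x_{j-1}^{ag}+\alpha_jx_{j-1}$. If $\lceil n/T\rceil$ divides $j-1$ and this is the first trial with this $j$, compute a new *anchor* $\bar g$. It is an estimate of $g(x_j^{md})$ within distance $T$, with failure probability at most $\exp\{-\lambda\}/T$.

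2) Call the $\mathcal{SO}$ twice at $x_j^{md}$, and let $H_t,H_t'$ be the two stochastic subgradients multiplied by $c_j$. Let $u$ attain $\Phi(\Sigma)$, and set

$$P_t=(uI-\Sigma)^{-1},\qquad Q_t=P_t+\frac{(x_{j-1}-x_0)(x_{j-1}-x_0)^\top}{\tau^2}+\frac I{n\tau},\tag{3.3}$$

$$\pi_t=\min_z\left\{\|H_t-z\|_{Q_t}^2+\|H_t'-z\|_{Q_t}^2:\ \|z-c_j\bar g\|\le A/2\right\}.\tag{3.4}$$

Let $z_t$ attain (3.4), and set $\Delta_t=(H_t-z_t)(H_t-z_t)^\top+(H_t'-z_t)(H_t'-z_t)^\top$.

3) If $\pi_t>1/2$, *reject* the trial and change nothing. Otherwise *accept* it: set

$$x_j=\arg\min_{x\in X}\{\langle H_t,x\rangle+c_j\mathcal X(x)+n\|x-x_{j-1}\|^2\},\qquad x_j^{ag}=(1-\alpha_j)x_{j-1}^{ag}+\alpha_jx_j,\tag{3.5}$$

and then $\Sigma\leftarrow\Sigma+\Delta_t$ and $j\leftarrow j+1$.

4) Output $x_J^{ag}$, where $J$ is the number of accepted trials.

Let $\mathcal A$ be the set of accepted trials. For a trial $t$ with counter $j$, write

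$$\delta_t:=H_t-c_jg(x_j^{md}),\qquad\delta_t':=H_t'-c_jg(x_j^{md}),\qquad w_t:=x^*-x_{j-1}.$$

Let $\mathbb E_t$ denote expectation given everything before step 2 of trial $t$. Under this conditioning $w_t$ and $Q_t$ are fixed. The vectors $\delta_t,\delta_t'$ are independent and centered, and they obey the bounds in A1 because $c_j\le1$.

Our first lemma is the usual AC-SA recursion [12] in the form we need.

**Lemma 5** *Let $C_j:=j(j+1)/(2n)$ and $W_j:=C_j[\Psi(x_j^{ag})-\Psi^*]+n\|x_j-x^*\|^2$. If $n^2\ge2L$, then each accepted trial $t$ with counter $j$ satisfies*

$$W_j-W_{j-1}\le\frac{M^2}n+\langle\delta_t,w_t\rangle+\min\left\{\|\delta_t\|,\frac{\|\delta_t\|^2}n\right\}.\tag{3.6}$$

*Proof.* Let $y:=x_j-x_{j-1}$, so that $x_j^{ag}-x_j^{md}=\alpha_jy$. We have $C_j\alpha_j=c_j$, $C_j(1-\alpha_j)=C_{j-1}$ and $C_j\alpha_j^2\le2/n$. By (1.3) at $x_j^{md}$ and the convexity of $f$ and $\mathcal X$,

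$$\begin{aligned}C_j[\Psi(x_j^{ag})-\Psi^*]\le{}&C_{j-1}[\Psi(x_{j-1}^{ag})-\Psi^*]+\frac Ln\|y\|^2+M\|y\|\\&+c_j\big[\langle g(x_j^{md}),x_j-x^*\rangle+\mathcal X(x_j)-\mathcal X(x^*)\big].\end{aligned}$$

The optimality of $x_j$ in (3.5) gives

$$\langle H_t,x_j-x^*\rangle+c_j[\mathcal X(x_j)-\mathcal X(x^*)]\le n\big(\|x_{j-1}-x^*\|^2-\|x_j-x^*\|^2-\|y\|^2\big).$$

Combining the two inequalities and using $L/n\le n/2$, we get

$$W_j-W_{j-1}\le\langle\delta_t,w_t\rangle+\Big(M\|y\|-\frac n4\|y\|^2\Big)+\Big(\|\delta_t\|\|y\|-\frac n4\|y\|^2\Big).$$

Bounding each bracket over $\|y\|\le1$ proves (3.6). ∎

The next lemma shows that the true scaled subgradient is feasible in (3.4).

**Lemma 6** *The algorithm computes at most $T$ anchors. If the current anchor is within distance $T$ of the vector it estimates, then $\|c_jg(x_j^{md})-c_j\bar g\|\le A/2$.*

*Proof.* The first claim holds because $j\le n$ in every trial. Suppose the current anchor was computed at counter $i$, so that $0\le j-i\le n/T$. For $i\le l<j$ we have $\|x_{l+1}^{md}-x_l^{md}\|\le\alpha_{l+1}+\alpha_l\le4/i$. Hence

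$$\|x_j^{md}-x_i^{md}\|\le\min\{1,4(j-i)/i\}\le5(j-i)/j,$$

where the last step follows by treating $i\ge4j/5$ and $i<4j/5$ separately. By (1.2) and $L\le T^2$,

$$c_j\|g(x_j^{md})-\bar g\|\le\frac{5L(j-i)}n+M+T\le M+6T.\qquad∎$$

We now establish the two properties of the filter. Genuine noise is small in the norm defined by $Q_t$, and the accepted residuals are small along the unknown directions $w_t$.

**Lemma 7** *Let $\Pi:=\sum_{t\in\mathcal A}\pi_t$. Then:*

*a) $\mathbb E_t\|\delta_t\|_{Q_t}^2\le4/\tau$, and likewise for $\delta_t'$;*

*b) on every run, $\sum_{t\in\mathcal A}\langle w_t,\Delta_tw_t\rangle\le2n\tau+4\tau^2\Pi$.*

*Proof.* a) The derivative in $u$ of the objective in (3.2) is $\tau^{-2}-\mathrm{tr}(P_t-I/u)$, and it is nonnegative at the minimizer. So $P_t-I/u$ is positive semidefinite with trace at most $\tau^{-2}$. Using A1 and $u\ge n\tau$, we obtain

$$\mathbb E_t\|\delta_t\|_{Q_t}^2\le\Big(\frac{s^2}{\tau^2}+\frac{\sigma^2}{n\tau}\Big)+\frac{s^2}{\tau^2}+\frac{\sigma^2}{n\tau}\le\frac4\tau,$$

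because $s^2\le\tau$ and $\sigma^2\le n$.

b) Note that $\pi_t=\mathrm{tr}(Q_t\Delta_t)$. In an accepted trial, the matrix $B:=P_t^{1/2}\Delta_tP_t^{1/2}\succeq0$ thus has trace at most $1/2$. The current $u$ therefore remains feasible for $\Sigma+\Delta_t$, and

$$\Phi(\Sigma+\Delta_t)-\Phi(\Sigma)\le-\ln\det(I-B)\le2\,\mathrm{tr}(P_t\Delta_t).$$

Since $\Phi(0)=n/\tau$ and $\Phi(\Sigma)\ge\|\Sigma\|/\tau^2$, summation gives

$$\Big\|\sum_{t\in\mathcal A}\Delta_t\Big\|\le n\tau+2\tau^2\sum_{t\in\mathcal A}\mathrm{tr}(P_t\Delta_t).$$

Writing $w_t=(x^*-x_0)-(x_{j-1}-x_0)$ and using (3.3), we also have

$$\langle w_t,\Delta_tw_t\rangle\le2\langle x^*-x_0,\Delta_t(x^*-x_0)\rangle+2\tau^2\,\mathrm{tr}\big((Q_t-P_t)\Delta_t\big).$$

Sum this over $\mathcal A$ and use $\|x^*-x_0\|\le1$ to obtain b). ∎

These lemmas yield the complexity of the algorithm.

**Proposition 8** *Let $f$ be convex, let $X$ have diameter at most $D$, and suppose that (1.2) and A1 hold. Let $\epsilon>0$, $0<\Lambda\le1/4$ and $T_\epsilon:=1+\sqrt{LD^2/\epsilon}$. After rescaling, the filtered AC-SA algorithm finds an $(\epsilon,\Lambda)$-solution in*

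$$\mathcal O\left(T_\epsilon\ln\frac{T_\epsilon}\Lambda+\frac{(M^2+\sigma^2)D^2}{\epsilon^2}+\Big(\frac{s^2D^2}{\epsilon^2}+\frac{MD}{\epsilon\ln(2+M/s)}\Big)\ln\frac1\Lambda\right)\tag{3.7}$$

*calls.*

*Proof.* We first show that, when $D=1$,

$$\mathrm{Prob}\{\Psi(x_J^{ag})-\Psi^*>872\}\le5\exp\{-\lambda\}.\tag{3.8}$$

Let $a_t:=\langle\delta_t,w_t\rangle$ and $a_t':=\langle\delta_t',w_t\rangle$. Let $b_t$ be the indicator of the event $\{a_t>\tau,\ a_t'>\tau\}$. Let $\psi$ be the projection onto $[-2\tau,2\tau]$, and let $R:=n-J$ be the number of rejections.

We use the following consequence of Markov's inequality. If $Y_t$ is determined by the end of trial $t$ and $\mathbb E_t\exp\{Y_t\}\le\exp\{v\}$ for all $t$, then

$$\mathrm{Prob}\Big\{\sum_{t=1}^nY_t>nv+\lambda\Big\}\le\exp\{-\lambda\}.\tag{3.9}$$

If $Y_t\in[0,1]$ and $\mathbb E_tY_t\le q$, one may take $v=2q$. We apply (3.9) four times, recalling that $\lambda\le n/\tau$.

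(i) Let $Y_t=\min\{1,2\pi_t\}$ if the current anchor is accurate, and $Y_t=0$ otherwise. By Lemmas 6 and 7.a), $\mathbb E_tY_t\le16/\tau$. When all anchors are accurate, the resulting bound reads

$$R+2\Pi\le33n/\tau.\tag{3.10}$$

(ii) Let $Y_t=\min\{1,\|\delta_t\|^2/(4A^2)\}$. Since $M^2\le n$ and $T\lambda\le n/70$, we have $A^2\lambda\le(8M^2+288T^2)\lambda\le n^2/4$. The resulting bound is

$$\sum_t\min\{\|\delta_t\|^2,4A^2\}\le2n\sigma^2+4A^2\lambda\le3n^2.\tag{3.11}$$

(iii) Let $Y_t=\psi(a_t)/(2\tau)\in[-1,1]$. We have $\mathbb E_t\psi(a_t)\le\mathbb E_t(|a_t|-2\tau)_+\le s^2/(8\tau)$ and $\mathbb E_t\psi(a_t)^2\le s^2$. Since $\exp\{y\}\le1+y+y^2$ on $[-1,1]$, we may take $v=1/(2\tau)$. This gives

$$\sum_t\psi(a_t)\le3n.\tag{3.12}$$

(iv) Let $\beta:=\tau^2/s^2\ge\tau$ and $Y_t=b_t\ln\beta$. By Chebyshev's inequality and independence, $\mathbb E_tb_t\le\beta^{-2}$. So we may take $v=1/\tau$, which gives $\sum_tb_t\le2n/(\tau\ln\beta)$. Put $\theta:=2+M/s$. From $T+s^2\ge2s$ and $\ell=\ln\theta\le\sqrt\theta$, we get

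$$\tau/s\ge70\big(2+(\theta-2)/\sqrt\theta\big)\ge70\sqrt\theta.$$

Hence $\ln\beta\ge1+\ell$ and $\tau\ln\beta\ge70(T+M)\ge2A$. Therefore

$$A\sum_tb_t\le n.\tag{3.13}$$

With probability at least $1-5\exp\{-\lambda\}$, all anchors are accurate and (3.10)–(3.13) hold. We work on this event. By Lemma 6, $\|z_t-c_jg(x_j^{md})\|\le A$ in every trial.

*The quadratic terms in (3.6).* If $\|\delta_t\|>2A$, then $\|\delta_t\|\le2\|H_t-z_t\|$. Also $\|H_t-z_t\|^2\le n\tau\pi_t$ by (3.3). Together with (3.11), this gives

$$\frac1n\sum_{t\in\mathcal A}\|\delta_t\|^2\le3n+4\tau\Pi.\tag{3.14}$$

*The linear terms in (3.6).* Let $\zeta_t:=\langle z_t-c_jg(x_j^{md}),w_t\rangle\le A$ and

$$q_t:=\langle w_t,\Delta_tw_t\rangle=(a_t-\zeta_t)^2+(a_t'-\zeta_t)^2.$$

We claim that

$$a_t\le\psi(a_t)+Ab_t+\frac{q_t}{2\tau}.\tag{3.15}$$

This is clear if $a_t\le2\tau$. Suppose that $a_t>2\tau$, so that $\psi(a_t)=2\tau$. If $a_t'>\tau$, then $b_t=1$ and

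$$a_t=\zeta_t+(a_t-\zeta_t)\le A+2\tau+\frac{(a_t-\zeta_t)^2}{8\tau}.$$

If $a_t'\le\tau$, then

$$a_t\le\tau+(a_t-a_t')\le2\tau+\frac{(a_t-a_t')^2}{4\tau}\le2\tau+\frac{q_t}{2\tau}.$$

This proves (3.15). We sum it over $\mathcal A$, using (3.12), (3.13), Lemma 7.b), and $\psi\ge-2\tau$ on the rejected trials. The result is

$$\sum_{t\in\mathcal A}a_t\le5n+2\tau R+2\tau\Pi.\tag{3.16}$$

*Conclusion.* Since $n\ge70T$, Lemma 5 applies. From $W_0\le n$, $M^2\le n$, (3.14), (3.16) and (3.10), we obtain

$$W_J\le10n+2\tau R+6\tau\Pi\le109n.$$

Moreover $R\le33n/70$, so $J\ge n/2$ and $C_J\ge n/8$. This proves (3.8).

The trials use $2n$ calls. With $\lambda':=\lambda+\ln T\le\lambda T$, the anchors use

$$\mathcal O\big(T\lambda'+(\sigma^2+s^2\lambda')/T\big)=\mathcal O(n+T\ln T)$$

calls. For general $D$ and $\epsilon$, divide the variable by $D$ and multiply the objective by $872/\epsilon$. This multiplies $L$ by $872D^2/\epsilon$, and each of $M,\sigma,s$ by $872D/\epsilon$. Taking $\lambda=\ln(5/\Lambda)$ gives (3.7). ∎

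### 3.2 Domain shrinking and optimal complexity

We now return to strongly convex problems and use the filtered algorithm inside the shrinking scheme of [8].

**The shrinking filtered AC-SA algorithm**

0) Set $p_0=x_0$, $K=\lceil\log(\mathcal V_0/\epsilon)\rceil$, $\mathcal V_k=2^{-k}\mathcal V_0$ and $\Lambda_k=\Lambda/[2(K-k+1)^2]$.

1) For $k=1,\dots,K$, use Proposition 8 to compute a $(\mathcal V_k,\Lambda_k)$-solution $p_k$ of $\min_{x\in X_k}\Psi(x)$, where

$$X_k:=\{x\in X:\|x-p_{k-1}\|^2\le2\mathcal V_{k-1}/\mu\}.$$

**Theorem 9** *Let $L\ge\mu>0$, $\mathcal V_0\ge128\epsilon$ and $0<\Lambda\le1/4$, and suppose that (1.2) and A1 hold. Then $p_K$ is an $(\epsilon,\Lambda)$-solution of (1.1), and the number of calls is bounded by (1.7). If moreover*

$$\sqrt\kappa\,K\ln(\kappa K)\le\mathcal C\qquad\text{and}\qquad d\ge\max\{M^2/(\mu\epsilon),\sigma^2/s^2\},\tag{3.17}$$

*then the optimal worst-case number of calls is $\Theta(\mathcal T)$.*

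*Proof.* If $\Psi(p_{k-1})-\Psi^*\le\mathcal V_{k-1}$, strong convexity places the minimizer of (1.1) in $X_k$. Then $\Psi(p_k)-\Psi^*\le\mathcal V_k$ with conditional probability at least $1-\Lambda_k$. Since $\sum_k\Lambda_k\le\Lambda$ and $\mathcal V_K\le\epsilon$, the first claim follows.

At stage $k$, we apply (3.7) with $D=4\sqrt{\mathcal V_k/\mu}$ and accuracy $\mathcal V_k$. Its first term is $\mathcal O(\sqrt\kappa\ln(\kappa K/\Lambda))$. Put $i:=K-k$. Because $\mathcal V_k\ge2^{i-1}\epsilon$, the other terms are

$$\mathcal O\left(2^{-i}\frac{M^2+\sigma^2}{\mu\epsilon}+2^{-i/2}\,\mathcal C\ln\frac{2(i+1)^2}\Lambda\right).$$

These sum to $\mathcal O(\mathcal T)$, which proves (1.7). Under (3.17), the first term of (1.7) is $\mathcal O(\mathcal C\ln(1/\Lambda))$, and Theorem 4 gives the matching lower bound. ∎

The first condition in (3.17) does not involve $\Lambda$. When the other parameters are fixed, it holds for all small $\epsilon$. The same results also settle the Lipschitz problem without strong convexity.

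**Corollary 10** *Let $X$ be a ball of diameter $D$ in sufficiently high dimension. Consider convex $f$ with $\|g\|\le M$ on $X$, under A1. If $0<\Lambda\le1/4$ and $0<\epsilon\le MD/\max\{1280,\ln(2+M/s)\}$, then the optimal number of calls for an $(\epsilon,\Lambda)$-solution is*

$$\Theta\left(\frac{(M^2+\sigma^2)D^2}{\epsilon^2}+\Big(\frac{s^2D^2}{\epsilon^2}+\frac{MD}{\epsilon\ln(2+M/s)}\Big)\ln\frac1\Lambda\right).$$

*Proof.* For the upper bound, apply Proposition 8 with $L=0$ and with $2M$ in place of $M$. The assumption on $\epsilon$ absorbs the first term of (3.7).

For the lower bound, center $X$ at the origin. Use the instances in the proof of Theorem 4, with $\mu=1024\epsilon/D^2$ and with $M/2$ in place of $M$. Then $\rho=32\epsilon/D\le M/40$. Their initial gaps are at most $128\epsilon$, so their minimizers have norm at most $16\sqrt{\epsilon/\mu}=D/2$. On $X$ we have $\mu\|x\|\le16\rho$, so their mean subgradients have norm at most $M/2+20\rho\le M$. An algorithm for the present class therefore solves all these instances, and the proof of Theorem 4 applies. ∎

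We note two limitations. First, we do not claim that the first term of (1.7) is optimal. It carries a logarithmic factor that is absent from the first term of (1.4). Second, the filter stores a $d\times d$ matrix, so a trial costs more arithmetic than a step of the clipped methods in [4, 13]. The improvement is in the number of oracle calls.

## 4 How far the light-tail assumption can be relaxed

In this section we locate the point between A2(2) and A1 at which $M$ enters the coefficient of $\ln(1/\Lambda)$. Part a) below is a standard Bernstein-type argument, included to show that part b) is sharp in $\alpha$.

**Proposition 11** *Let $L\ge\mu>0$, $\sigma>0$, $\mathcal V_0\ge128\epsilon$ and $0<\Lambda\le1/4$. Consider the instances satisfying (1.2) and A2($\alpha$).*

*a) If $\alpha\ge1$, an $(\epsilon,\Lambda)$-solution can be found in*

$$\mathcal O\left(\sqrt\kappa\,K+\frac{M^2}{\mu\epsilon}+\Big(\frac{\sigma^2}{\mu\epsilon}+\frac\sigma{\sqrt{\mu\epsilon}}\Big)\ln\frac1\Lambda\right)$$

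*calls.*

*b) If $0<\alpha<1$, there is an $M_0$, depending only on $\alpha$, $\sigma$ and $\mu\epsilon$, such that for $M\ge M_0$ and $d\ge M/\sqrt{\mu\epsilon}$ every algorithm needs*

$$\Omega\left(\frac{\sigma^\alpha M^{1-\alpha}}{\sqrt{\mu\epsilon}}\ln\frac1\Lambda\right)$$

*calls in the worst case.*

*Proof.* a) By the inequalities of Young and Jensen, A2($\alpha$) implies A2(1). In the setting of Subsection 3.1, accept every trial, compute no anchors, and take

$$n=\lceil\max\{1,\sqrt{2L},M^2,(\sigma+\sigma^2)\lambda\}\rceil.$$

Let $Z_t$ be the sum of the last two terms in (3.6). Then $|Z_t|\le2\|\delta_t\|$ and $\mathbb E_tZ_t\le6\sigma^2/n\le6$. For $\eta:=1/[4(\sigma+\sigma^2)]$,

$$\exp\{\eta Z_t\}\le1+\eta Z_t+\tfrac12\eta^2Z_t^2\exp\{\eta|Z_t|\}\le1+\eta Z_t+16\eta^2\sigma^2\exp\{\|\delta_t\|/\sigma\}.$$

Hence $\mathbb E_t\exp\{\eta Z_t\}\le\exp\{17\eta\}$. By (3.9), $\sum_tZ_t\le21n$ with probability at least $1-\exp\{-\lambda\}$. Lemma 5 and $C_n\ge n/2$ then give $\Psi(x_n^{ag})-\Psi^*\le46$. Rescaling as in Proposition 8 and shrinking as in Theorem 9 prove the claim.

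b) Use the instances of Subsection 2.1 with

$$m=\lfloor M/(32\sqrt{\mu\epsilon})\rfloor,\qquad p=\tfrac12\exp\{-(M/\sigma)^\alpha\}.$$

For large $M$ we have $m\ge1$, $p\le1/(2m)$, $\exp\{(pM/\sigma)^\alpha\}\le2$ and $\ln(1/p)\le2(M/\sigma)^\alpha$. By Lemma 1.a), $\mathbb E\exp\{(\|\delta\|/\sigma)^\alpha\}\le\frac12+2<\exp\{1\}$, so A2($\alpha$) holds. The bound now follows from (2.3). ∎
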